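# Boundedly Rational Fictitious Play Can Converge on Exactly Any Closed Set of Rationality Levels That Contains an Interval at Zero

Claude

*Autonomous unpublished manuscript*

Chen, Friedman, and Thisse showed that boundedly rational fictitious play converges in any finite game with positive payoffs when the rationality parameter is near zero. We show that, among closed sets of parameters, this is the only restriction. Let $\mathcal C\subset[0,\infty)$ be closed and contain $[0,\mu_0]$, where $\mu_0>0$. We construct one game in which play with a common parameter $\mu$ converges almost surely if $\mu\in\mathcal C$, and stays away from every equilibrium with positive probability if $\mu\notin\mathcal C$. The game has positive real payoffs, two strategies per player, and a large number of players that depends only on $\mu_0$. The same result holds for the exponential logit rule. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

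## 1. INTRODUCTION

In the model of Chen, Friedman, and Thisse (1997), a player chooses each strategy with probability proportional to the $\mu$th power of its expected payoff, and forms expectations from the past choices of the others. Their Theorem 4 states that, if all payoffs are positive and the rationality parameters are small enough, this process converges in probability to a unique equilibrium. They expect failure at large $\mu$ and discuss the largest value at which convergence survives. This suggests that each game has a critical level of rationality, or at worst a few such levels, which a sharper theorem might locate.

Later work is consistent with that picture. Benaïm and Hirsch (1999) related stochastic fictitious play to a differential equation and gave a three-player game in which it fails to converge when noise is small. Hofbauer and Sandholm (2002) proved convergence in several classes of games. Hommes and Ochea (2012) studied bifurcations of logit dynamics as the parameter varies, and Wang (2026) gives spectral thresholds for logit fixed points.

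We show that the picture fails in general. *Every closed set that contains an interval $[0,\mu_0]$, $\mu_0>0$, is exactly the set of common rationality levels at which play converges in some game with positive payoffs.* For example, there is a game in which play converges if and only if $\mu\le1$ or $\mu$ is a prime number. In another, the values above 1 at which it converges form a Cantor set of positive measure. It follows that no condition written with arithmetic operations, exponentials, and quantifiers over real numbers is necessary and sufficient for convergence. The games are large, their payoffs are specially chosen real numbers, and their equilibria need not be unique.

The closest results we know are of two kinds. Andrade, Frongillo, and Piliouras (2021, 2022) show that replicator dynamics can approximate arbitrary flows and simulate Turing machines. Korda (2026) and Shevchenko, Liu, and Liu (2026) prove that stability problems for polynomial vector fields are undecidable. Those constructions supply a deterministic system for each instance. Here one game must give the prescribed answer at every $\mu$, including the boundary points of the set, although $\mu$ changes every player's response and only random realizations are observed. An approximation of fixed accuracy does not suffice for this.

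Our remedy is to compute with the phase differences among identical oscillating groups of players. The smaller these differences are, the more accurate the computation is, whatever the value of $\mu$. Several tools are borrowed. Phase reduction is classical (Guckenheimer, 1975; Kuramoto, 1984). Datta (2003) represents polynomials by adding players, and Bournez and Pouly (2020) store infinite sequences in the real constants of a polynomial differential equation. Lemma 2 is a variant of the arguments of Pemantle (1990) and Brandière and Duflo (1996).

Section 2 describes the model. Section 3 constructs a differential equation that tests membership in an open set, and Section 4 builds it into a game. Section 5 analyzes play and proves the theorems. Section 6 concludes.

## 2. THE MODEL

In each period, player $i$ computes the expected payoff $U^i_j$ of each strategy $j$ against the product of the other players' empirical distributions. Independently of the others, he chooses $j$ with probability
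$$(U^i_j)^\mu\Big/\sum\nolimits_k(U^i_k)^\mu. \tag{1}$$
First-period choices are arbitrary. A fixed point of the resulting reply function $\beta$ is a *boundedly rational Nash equilibrium*. The *convergence set* of a game consists of the $\mu\ge0$ for which the empirical distribution converges in probability to a possibly random equilibrium. It always contains 0, so we take $\mu>0$.

Our players have the strategies $\pm1$, and we identify a mixed strategy with its mean. The vector $\bar a_t$ of average past actions satisfies
$$\bar a_{t+1}=\bar a_t+\frac{\beta(\bar a_t)-\bar a_t+\zeta_{t+1}}{t+1}.$$
The $\zeta_t$ are bounded martingale differences. Their coordinates are conditionally independent and, since payoffs are positive, have conditional variances bounded away from zero.

We first show how to make play follow prescribed equations. Let $F_1,\dots,F_m$ be polynomials in $(u,p)\in\mathbb R^m\times\mathbb R$. Let $H\geq1$ be at least twice the sum of the absolute values of the coefficients of each $F_i$. Let $L$ be a positive integer and put $\lambda=L\mu$. To the variables $u_i,p,\xi,\varepsilon$ attach, respectively, the polynomials
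$$\Pi=\frac{\varepsilon F_i(u,p)}H,\qquad \tanh\frac1L,\qquad \frac\varepsilon2,\qquad \frac{\tanh(H/2)-\xi}3.$$

Each variable is represented by a group of $\nu$ players. To define a member's payoff from $\pm1$, expand $(1\pm\Pi)^L$. Then replace each monomial by the average product of the actions of distinct players, other than himself, taken from the corresponding groups. Equivalently, evaluate the $L$ factors on disjoint random lists of players and take the expectation. The absolute values of the coefficients of $\Pi$ sum to less than one, so all payoffs are positive.

When the members of each group have equal empirical means, the reply is $\varphi(\Pi)$, where
$$\varphi(z)=\tanh(\lambda\operatorname{artanh}z).$$
The equations $\xi=\varphi(\varepsilon/2)$ and $\varepsilon=\varphi((\tanh(H/2)-\xi)/3)$ have a unique solution, by monotonicity. It satisfies $\varepsilon_\mu>0$ and $\xi_\mu<\tanh(H/2)$, whence $\lambda\varepsilon_\mu<H$. As $\lambda\to\infty$, we obtain successively $\varepsilon_\mu\to0$, $\xi_\mu\to\tanh(H/2)$, and $\lambda\varepsilon_\mu\to H$. Define
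$$\sigma(z)=\varphi(\varepsilon_\mu z/H)=\tanh\Big(\frac ab\operatorname{artanh}bz\Big),\qquad a=\frac{\lambda\varepsilon_\mu}H,\quad b=\frac{\varepsilon_\mu}H. \tag{2}$$
For every $\mu$ we have $\sigma(0)=0$ and $0\le\sigma'\le2$ on $[-H/2,H/2]$. As $\lambda\to\infty$, $(a,b)\to(1,0)$. At that point (2) is analytic and equals $\tanh z$. We apply $\sigma$ and $\varphi$ to vectors coordinatewise.

Write $u_t,p_t,\varepsilon_t$ for the group averages of $\bar a_t$, and put $\omega_t=\sqrt{(\log t)/t}$.

**LEMMA 1.** *Let $\nu$ be sufficiently large in terms of $H$, $L$, and the degrees of the $F_i$. For every $\mu>0$, almost surely, differences within groups are $O(\omega_t)$, as are $p_t-\tanh\mu$ and $\varepsilon_t-\varepsilon_\mu$, the $\xi$ group converges to $\xi_\mu$, and*
$$u_{t+1}-u_t=\frac{-u_t+\varphi(\varepsilon_tF(u_t,p_t)/H)+\bar\zeta_{t+1}+O(\omega_t^2)}{t+1}, \tag{3}$$
*where $\bar\zeta$ denotes the group averages of $\zeta$. There is also a Lipschitz path with $u(\log t)=u_t+O(\omega_t)$ and, almost everywhere,*
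$$\dot u=-u+\sigma(F(u,\tanh\mu))+O(\sqrt\tau e^{-\tau/2}). \tag{4}$$
*Finally, fix $u^\circ\in(-1,1)^m$. For every large $t_0$, with positive probability, $|u(\log t_0)-u^\circ|\le t_0^{-1/3}$ and the error in (4) is at most $e^{-\tau/3}$ for all $\tau\ge\log t_0$.*

*Proof.* Put $T_t=\sum_{s>t}\zeta_s/s$. By Azuma's inequality, a given coordinate of $T_t$ exceeds $4\omega_t$ in absolute value with probability at most $2t^{-2}$, conditionally on any history up to $t$. Thus $T_t=O(\omega_t)$ almost surely. Interpolating $\bar a_t+T_t$ linearly in $\tau=\log t$ gives a solution of $\dot{\bar a}=\beta(\bar a)-\bar a$ with error $O(\omega_t)$. It eventually remains inside the cube, because replies are bounded away from $\pm1$.

Within each of the groups $p,\xi,\varepsilon$, members have identical replies. Their differences therefore contract at rate 1 and are $O(\omega_t)$. The reply of the $p$ group is $\tanh\mu$. The planar system for $(\xi,\varepsilon)$ has divergence $-2$ and one rest point, whose eigenvalues have real part $-1$. By Bendixson's criterion and the Poincaré–Bendixson theorem, this point attracts the whole square. The perturbed path therefore approaches it with error $O(\omega_t)$.

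Eventually all empirical means in the $\varepsilon$ group lie in $(0,2H/\lambda)$. In a $u_i$ group, every nonconstant payoff monomial contains $\varepsilon$, and a given player occurs in a fraction $O(1/\nu)$ of the averaged products. The derivative of one member's reply with respect to another member's mean is therefore at most $C\mu(2H/\lambda)/\nu$ in absolute value, with $C$ independent of $\mu$. Choose $\nu$ to make this at most $1/4$. Two members' replies differ only by the exchange of their two means. Their difference thus contracts at rate at least $3/4$ and is $O(\omega_t)$.

A group's average reply is symmetric within every group. Its first variation at equal means vanishes in directions that preserve group averages. This proves (3), and (4) follows for the group averages of the interpolated path.

For the last assertion, choose a history of length $t_0$ that puts every mean within $O(1/t_0)$ of its target in $(u^\circ,\tanh\mu,\xi_\mu,\varepsilon_\mu)$. This history has positive probability. Conditionally on it, the bound on $T_t$ holds for all $t\ge t_0$ with probability at least $1/2$. The preceding estimates then hold from $t_0$ on, with constants independent of $t_0$. ∎

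The next lemma will rule out exceptional paths of (4).

**LEMMA 2.** *Let $X_t$ be an adapted sequence of vectors. Let $A_t$ be bounded adapted matrices with $\langle A_tx,x\rangle\ge0$ for all $x$. Let $\zeta_t$ be bounded martingale differences with $\mathbb E(|\zeta_{t+1}|^2\mid\mathcal F_t)\ge c>0$. Then the event $\Omega$ that $X_t\to0$ and*
$$X_{t+1}-X_t=\frac{A_tX_t+\zeta_{t+1}+o(t^{-1/2})}{t+1}$$
*has probability zero.*

*Proof.* Put $\Phi_{t,s}=(I+A_{s-1}/s)\cdots(I+A_t/(t+1))$. Then $\|\Phi_{t,s}^{-1}\|\le1$, and $\|\Phi_{t,s}\|\le C$ for $s\le2t$. Let $S_t=\sum_{s>t}\Phi_{t,s}^{-1}\zeta_s/s$. On $\Omega$, summing the recursion gives $X_t+S_t=o(t^{-1/2})$.

Given $\mathcal F_t$, the vector $S_t$ has mean zero, second moment at least $c'/t$, and, by Burkholder's inequality, fourth moment at most $C/t^2$. By the Paley–Zygmund inequality, the event $\Omega_t=\{|X_t+S_t|^2\ge c'/(2t)\}$ has conditional probability at least some $c''>0$. Since $\Pr(\Omega\mid\mathcal F_t)\to1_\Omega$ in $L^1$,
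$$0=\lim_t\Pr(\Omega\cap\Omega_t)\ge c''\Pr(\Omega).\qquad∎$$

## 3. A TEST FOR MEMBERSHIP IN AN OPEN SET

Fix an open set $U\subset(0,1)$. We construct a polynomial vector field $G(z,p)$ that has robustly bounded solutions when $p\in U$ and no bounded solutions otherwise. A Lipschitz path is an *$\iota$-solution* if $|\dot z-G(z,p)|\le\iota$ almost everywhere. Implied constants in this section are absolute.

Let $\alpha\in(0,1)$ be the continued fraction whose denominators satisfy $q_0=q_1=1$ and $q_{k+1}=q_k^2+q_{k-1}$. Writing $\|\cdot\|$ for the distance to the nearest integer, we have $\|q_k\alpha\|\sim q_k^{-2}$.

List the open intervals with rational endpoints contained in $U$ as $(c'_k,c''_k)$, $k\ge1$, repeating each infinitely often. If $U$ is empty, take $c'_k=c''_k=0$. There are $\alpha',\alpha''\in[0,2]$ with
$$\cos^2\pi\alpha'q_k=c'_k+O(1/q_k),\qquad \cos^2\pi\alpha''q_k=c''_k+O(1/q_k). \tag{5}$$
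Indeed, start from zero and at step $k$ add at most $1/q_k$ so as to obtain the $k$th value exactly. The later additions total $O(q_k^{-2})$.

The state $z\in\mathbb R^{16}$ consists of real numbers $y,s_1,s_2,s_3$ and complex numbers $Z,W_0,\dots,W_4$. Put $Y=1+y^6$ and
$$(K_0,\dots,K_4)=\pi\,\big(y+\tfrac14,\ y+\tfrac12,\ \alpha y+\tfrac12,\ \alpha'y,\ \alpha''y\big).$$
The field $G$ is given by
$$\begin{aligned}
\dot y&=|W_0|^2-\tfrac12,\\
\dot Z&=Y\big[i(1+Y^2(\operatorname{Im}Z)^2)+1-|Z|^2\big]Z,\\
\dot W_j&=i\,(K_j\operatorname{Re}Z)^{\displaystyle\cdot}\,W_j+Y(1-W_j),\\
\dot s_j&=1+Q_js_j^2.
\end{aligned}$$
The derivative on the right of the third line stands for the polynomial obtained from the first two lines. With $A_0$ a large absolute constant,
$$\begin{aligned}
Q_1&=\tfrac12-|Z|^2,\\
Q_2&=y^4(|W_1|^2+|W_2|^2)-2\pi^2,\\
Q_3&=A_0+y^2(p-|W_3|^2)^3(p-|W_4|^2)^3.
\end{aligned}$$

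**LEMMA 3.** *Let $y_*=y(t)$ be large in absolute value and put $h=|y_*|^{-5}$. Suppose that on $[t-h,t]$ the path is a $|y_*|^{-6}$-solution with all $|W_j|\le2$ and $\big||Z|-1\big|\le|y_*|^{-6}$. Then*
$$|W_j(t)|=|\cos K_j(y_*)|+O(h).$$

*Proof.* On this interval $y=y_*+O(h)$. Let $K_*=K_j(y_*)$, $Y_*=Y(y_*)$, $\chi=\arg Z$, and $V=W_je^{-iK_j\operatorname{Re}Z}$. In the time $s=\int Y\,dt$, the interval has length of order $|y_*|$, and
$$\frac{d\chi}{ds}=(1+Y_*^2\sin^2\chi)(1+O(h)),\qquad \frac{dV}{ds}=e^{-iK_*\cos\chi}-V+O(h).$$
One revolution of $\chi$ takes time of order $1/Y_*$, and the integral of $\sin^2\chi$ over it is $O(Y_*^{-2})$. Also
$$|\cos(K_*\cos\chi)-\cos K_*|\le|K_*|\sin^2\chi.$$
By the symmetry $\chi\mapsto\chi+\pi$, the mean of $\sin(K_*\cos\chi)$ over a revolution is $O(h)$. Hence the mean of $e^{-iK_*\cos\chi}$ is $\cos K_*+O(h)$.

Now solve the linear equation for $V$. Its exponential kernel varies by a factor $1+O(1/Y_*)$ over each revolution, and the contribution of the initial value is exponentially small in $|y_*|$. Thus $V=\cos K_*+O(h)$ at the end of the interval. ∎

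Wherever Lemma 3 applies,
$$\dot y=-\tfrac12\sin2\pi y+O(|y|^{-5}). \tag{6}$$
In particular, $y$ cannot leave an interval centered at an integer $q$ of large absolute value if its radius is between $|q|^{-3}$ and $1/4$.

**LEMMA 4.** *(i) If $p\in U$, there are $z^*$, $\iota>0$, and $R^*$ such that every $\iota$-solution starting within $\iota$ of $z^*$ remains in $|z|\le R^*$.*

*(ii) There is an absolute constant $R_0$ such that, if $p\in[0,1]\setminus U$ and $R\ge R_0$, no $R^{-7}$-solution remains in $|z|\le R$ for a time $13R$.*

*Proof.* (i) Fix a listed interval containing $p$, and let $k$ be a large index at which it occurs. Let $z^*$ have $y=q_k$, $Z=1$, and all other coordinates zero. For small $\iota$, we always have $|W_j|\le2$ and $|Z|=1+O(\iota)$.

During an initial time $2q_k^{-5}$, $y$ moves by $O(q_k^{-5})$. During that time $Q_j=O(q_k^4)$, so $|s_j|\le1$. Afterward Lemma 3 applies, and (6) keeps $y$ within $q_k^{-3}$ of $q_k$. Then $Q_1$ is near $-1/2$, $Q_2$ is near $-\pi^2$, and $Q_3<-1$ by (5). Thus $\dot s_j<0$ at $s_j=2$. At all times $\dot s_j>0$ when $|s_j|\le\iota$, so every coordinate remains bounded.

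(ii) Suppose such a path exists. If $Q_j\ge0$ throughout an interval of length $3R$, then $s_j$ increases by more than $2R$. Each $Q_j$ must therefore be negative somewhere in every such interval.

Apply this to $Q_1$ on $[0,3R]$. The equations for $|Z|$ and $|W_j|$ then give $\big||Z|-1\big|\le R^{-6}$ and $|W_j|\le2$ from time $4R-1$ on. Lemma 3 thus applies after time $4R$ whenever $|y|$ is large.

At some time in $[4R,7R]$ we have $Q_3<0$. Since $(p-|W_3|^2)(p-|W_4|^2)\ge-4$, this gives $|y|>\sqrt{A_0}/8$. By (6), $|y|$ remains large.

At some time in $[7R,10R]$ we have $Q_2<0$. Let $q$ be the integer then nearest $|y|$. Lemma 3 gives
$$\big||y|-q\big|\le2q^{-2},\qquad \|q\alpha\|\le3q^{-2}.$$
Legendre's criterion says that a fraction within $1/(2q^2)$ of $\alpha$, with denominator $q$, reduces to a convergent. Hence $q=jq_k$ with $k$ large, and $\|q\alpha\|\sim jq_k^{-2}$. It follows that $j^3<4$, so $j=1$. By (6), $|y|$ stays within $2q_k^{-2}$ of $q_k$.

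Finally, $Q_3<0$ at some time in $[10R,13R]$. By Lemma 3 and (5),
$$(p-c'_k)(p-c''_k)\le-(A_0/y^2)^{1/3}+O(1/q_k)<0.$$
Hence $p\in U$, a contradiction. ∎

## 4. THE GAME

Let $\mathcal C$ be closed and contain $[0,\mu_0]$. Put
$$p=\tanh\mu,\qquad p_0=\tanh\mu_0,\qquad U=\{\tanh\mu':\mu'\in[0,\infty)\setminus\mathcal C\},$$
and take $G$ from Section 3. The game consists of eighteen identical oscillators, weakly coupled, and a switch that can turn them all off.

### 4.1. Oscillators and a Switch

Let $J$ be the rotation of the plane through a right angle. Choose a smooth function $N$, constant near zero, with $N(s)=1/(2s)$ for $s\ge1/4$ and $1<N(s)\le1/(2s)$ for $s\le1/4$. The field $-x+N(|x|)(x+Jx)$ repels from the origin. All other solutions approach the circle $|x|=1/2$ at rate 1.

Both coordinates of $N(|x|)(x+Jx)$ are at most $1/\sqrt2$ in absolute value. We can therefore approximate this field in $C^1$ on $[-1,1]^2$ by
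$$X(x)=-x+\tanh f(x),$$
where $f$ is polynomial and $f(0)=0$. A close approximation has the following properties. The symmetric part of its Jacobian at zero is positive definite, and $\langle x,X(x)\rangle\ge c|x|^2$ for $|x|\le1/4$. A limit cycle $\Gamma$ attracts every nonzero point. Its Floquet exponent is within $1/20$ of $-1$, and $\langle Jx,X(x)\rangle>0$ on it.

For $(a,b,E)$ near $(1,0,1)$, the field $-x+\sigma(Ef(x))$ has phase and amplitude coordinates $(\psi,\rho)$ on a fixed neighborhood of $\Gamma$. In these coordinates $\dot\psi$ is a positive constant and $\dot\rho=-\Lambda\rho$, with $0.9\le\Lambda\le1.1$. They are obtained from the asymptotic phase and the Koenigs linearization of the return map. Both are locally uniform limits of analytic functions on a complex neighborhood, so the coordinates are analytic jointly in $x,a,b,E$.

Let $B$ be a polynomial map close to $\operatorname{diag}(1/\tanh'f_i)X$. On a small compact neighborhood $\mathcal N$ of $\Gamma$, for parameters near $(1,0,1)$, the functions
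$$v=\langle Jx,\partial x/\partial\psi\rangle,\qquad w=E\,\nabla\psi\cdot\operatorname{diag}(\sigma'(Ef_i))B,$$
and also $|X|$, are bounded below by a positive constant.

Take a leading oscillator $x$ and followers $x^0,\dots,x^{16}$. Define
$$D_j=x^j-x,\qquad D=(D_0,\dots,D_{16}),\qquad \Delta_j=\langle Jx,D_j\rangle.$$
Fix an odd integer $d\ge\deg G$, and put $M=(d+9)^2$ and $\gamma=1/(d+9)$. The couplings are the polynomials
$$\begin{aligned}
P_0&=\Delta_0^{d+2}\big(|D|^{2M}-\Delta_0^{2M-2}\big),\\
P_j&=\Delta_0^d\,G_j(\Delta_1/\Delta_0,\dots,\Delta_{16}/\Delta_0,p),\qquad 1\le j\le16.
\end{aligned}$$

The switch is a real variable $\ell$. For small $\delta>0$, choose smooth functions $E^\circ(\ell)$ and $g^\circ(\ell,s,p)$ with values in $[0,1]$ as follows:

- $E^\circ=0$ if $\ell\le1/8$, and $E^\circ=1$ if $\ell\ge1/4$.
- $g^\circ=0$ if $\ell\le1/2$, or $s\ge\delta^{4M}$, or $p\le p_0/2$.
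- $g^\circ=1$ if $\ell\ge3/5$, $s\le\delta^{4M}/2$, and $p\ge p_0$.

Let $E$ and $g$ be polynomials within $\eta$ of these functions in $C^1$, for $|\ell|\le1$, $0\le s\le3^{4M}$, and $0\le p\le1$. The game is that of Section 2, with $F$ chosen so that (4), apart from its error term, reads
$$\begin{aligned}
\dot x&=-x+\sigma\big(E(\ell)f(x)\big),\\
\dot x^j&=-x^j+\sigma\big(E(\ell)[f(x^j)+P_jB(x)]\big),\\
\dot\ell&=-\ell+\sigma\big(g(\ell,|D_0|^{4M},p)\big).
\end{aligned} \tag{7}$$

The order of choices matters. First $\delta$ is taken small, and then $\eta$ is taken small in terms of $\delta$ and $g^\circ$. Next come $E$, $g$, and $H$. Then $L$ is taken so large that $(a,b)$ is within $\eta$ of $(1,0)$ whenever $p\ge p_0/2$. Finally $\nu$ is chosen.

Below, $c$, $C$, and implied constants are independent of $\delta,\eta,\mu,U$ unless we say otherwise. The set $U$ enters only through $(\alpha',\alpha'')\in[0,2]^2$. All choices can therefore be made uniformly in $U$, and the number of players, $40\nu$, depends only on $\mu_0$.

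### 4.2. Phase Differences

Let $\omega(\tau)$ bound the error in (4). The right side of (7) preserves the sets $D_0=0$ and $D=0$, so
$$|\dot D_0|\le C(|D_0|+\omega),\qquad |\dot D|\le C(|D|+\omega). \tag{8}$$

Suppose that $p\ge p_0/2$, $\ell\ge1/4$, $x\in\mathcal N$, and $D_j$ is small. Then $|E-1|\le\eta$ and $|\dot E|\le\eta|\dot\ell|$. Let $\theta_j$ and $\rho_j$ be the differences in $\psi$ and $\rho$ between $x^j$ and $x$, computed at the current value of $E$. The quantities $|D_j|$ and $|\theta_j|+|\rho_j|$ are comparable. The common frequency cancels exactly, and Taylor's theorem gives
$$\begin{aligned}
\dot\theta_j&=\big(w+O(|D_j|+|P_j|)\big)P_j+O(|\dot E||D_j|+\omega),\\
\dot\rho_j&=-\Lambda\rho_j+O(|P_j|+|\dot E||D_j|+\omega),\\
\Delta_j&=v\theta_j+O(|\rho_j|+|D_j|^2).
\end{aligned} \tag{9}$$
Here $v$ and $w$ are evaluated at the leader and are the same for every $j$.

Put $r=|\theta_0|$. If $r$ and $|\rho_0|/r$ are small and $\omega\le r^{4M+1}$, then $\Delta_0/\theta_0\in[c,C]$. Since $d+1$ is even,
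$$(\log r)^{\displaystyle\cdot}=r^{d+1}\big(w_1|D|^{2M}-w_2r^{2M-2}\big)+O(|\dot E|+r^{4M}), \tag{10}$$
with $w_1,w_2\in[c,C]$. This holds wherever the other sixteen followers may be.

Suppose in addition that, for some $R\ge1$ with $rR$ small,
$$D=O(rR),\qquad \rho_j=O(r^2R^2)\ \text{ for all }j,\qquad \dot E=O(r^{d+1}).$$
Put $z_j=\theta_j/\theta_0$ for $j\ge1$. As $P_j$ is homogeneous of degree $d$ in the $\Delta$'s, (9) yields $\dot\theta_j=wv^d\theta_0^dG_j(z,p)+O((rR)^{d+1})$. By (10), $\dot\theta_0/\theta_0=O(r^{d+1})$. Therefore
$$\dot z=wv^dr^{d-1}\big[G(z,p)+O(rR^{d+1})\big]. \tag{11}$$
After a change of time, the ratios of phase differences thus follow $G$, with an error that vanishes with $r$.

## 5. THE ADJUSTMENT PROCESS

### 5.1. Convergence

In this subsection $\omega=K\sqrt\tau e^{-\tau/2}$, where $K>0$ is the random constant from Lemma 1. Let $\mathcal S$ be the event that $\ell>1/2$ at all sufficiently late times. If $p\le p_0/2$, then $\dot\ell=-\ell+O(\eta+\omega)$ and $\mathcal S$ cannot occur. In studying $\mathcal S$ we may thus assume $p>p_0/2$.

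Put $h(\ell)=-\ell+\sigma(g(\ell,0,p))$. This function is analytic and $h(1/4)<0$, so it has finitely many zeros in $[-1,1]$. Differentiating $\int_0^\ell\operatorname{sign}h$ along the path shows that, on every late time interval $I$,
$$\int_I|h(\ell)|\le2+\int_I|\dot\ell-h(\ell)|. \tag{12}$$

**LEMMA 5.** *Almost surely on $\mathcal S$, at all sufficiently late times,*
$$x\in\mathcal N,\qquad |D_0|\le C\delta,\qquad |\rho_0|\le C(\delta+\eta)r,\qquad \omega\le r^{4M+1}.$$

*Proof.* Consider first the leader. If $|x|$ exceeds a large multiple of $\omega$ at a late time, repulsion carries it out of the disk of radius $1/4$. Since it follows $X$ with error $O(\eta)$, it then enters $\mathcal N$ and remains there. Otherwise $x\to0$. In that case write its drift in (3) as $A_tx_t$, where $A_t$ is the mean Jacobian along the segment from 0 to $x_t$. Eventually $A_t$ has positive definite symmetric part; replace it by zero whenever it does not. Lemma 2 shows that this case has probability zero.

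Next, if $|D_0|$ exceeds a large multiple of $\delta$ at a late time, then (8) keeps it above $\delta$ for one unit of time. This brings $\ell$ below $e^{-1}+O(\eta)<1/2$. Hence $|D_0|\le C\delta$ eventually on $\mathcal S$.

By (9), with $\iota=C(\delta+\eta)$,
$$|\dot\theta_0|+|\dot\rho_0+\Lambda\rho_0|\le\iota(r+|\rho_0|)+C_1\omega.$$
Suppose that $r\ge\max(|\rho_0|,100C_1\omega)$ at some late time. In this region $|\dot r|\le0.03r$. On the other hand $\dot\omega\le-0.4\omega$, and $|\rho_0|$ decreases at relative rate at least $0.8$ when it equals $r$. The path therefore stays in the region and $\omega/r\to0$. The same inequality then gives $|\rho_0|\le3\iota r$ and $r\ge e^{-3\iota\tau}$ eventually. This proves the remaining assertions, provided $3\iota(4M+1)<1/2$.

Otherwise $r\le|\rho_0|+100C_1\omega$ at all late times. Then $|\rho_0|^{\displaystyle\cdot}\le-0.8|\rho_0|+O(\omega)$, so $D_0=O(\omega)$. We show that this has probability zero. For the rest of the proof, constants may depend on the game, on $\mu$, and on the path.

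We have $\dot\ell=h(\ell)+O(\omega)$. By (12), $\ell$ converges to a zero $\ell_*$ of $h$, of some finite order $k$. We claim that
$$h(\ell(\tau))=O(1/\tau). \tag{13}$$
If $k=1$, convergence is exponential. If $k\ge2$, either $|\ell-\ell_*|^k\le e^{-\tau/4}$ eventually, or the reverse inequality holds at a late time and then persists. In the latter case $\dot\ell=h(\ell)(1+o(1))$, so $|\ell-\ell_*|^{1-k}$ grows linearly. This proves (13).

Let $X_t$ be $\theta_0$ evaluated at the actual group averages $u_t$, and expand its increment by (3). Its drift vanishes on $D_0=0$ for all values of $p_t$ and $\varepsilon_t$. Replacing these by their limits therefore costs $O(\omega_t^2)$, which is also the size of the other remainders. By (9) and (13), the drift is
$$O(\omega_t/\log t+\omega_t^2)=o(t^{-1/2}).$$
The martingale term $\nabla\theta_0\cdot\bar\zeta_{t+1}$ has conditional variance bounded below, because $\partial\theta_0/\partial x^0$ is bounded away from zero. Outside a compact neighborhood on which the coordinates are defined, put $X_t=0$ and use any coordinate of $\zeta_{t+1}$ as the martingale term. Lemma 2, with $A_t=0$, completes the proof. ∎

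**LEMMA 6.** *If $\mu\in\mathcal C$, play converges almost surely to a nonrandom equilibrium.*

*Proof.* We first show that $\Pr(\mathcal S)=0$. Take a path in $\mathcal S$ satisfying Lemma 5, and put $\kappa=\eta|h(\ell)|$. Eventually $|\dot\ell-h(\ell)|\le C'r^{4M}$, where $C'$ depends on $g^\circ$ but not on $\eta$. For small $\eta$, the function $\kappa$ is 1-Lipschitz and, by (12),
$$|\dot E|\le\kappa+r^{4M},\qquad \int_I\kappa\le2\eta+\int_Ir^{4M}. \tag{14}$$

Fix a late time $\tau_0$ and put $r_0=r(\tau_0)$, so that $0<r_0\le C\delta$. Suppose that $r_0/2\le r\le2r_0$ on $[\tau_0,\tau_0+T]$. Divide this interval into blocks of length $r_0^{-d}$ and a remainder. Call a block *quiet* if $\kappa\le r_0^{d+1}$ throughout it. Every other block contributes at least $r_0^{2d+2}/2$ to $\int\kappa$. The number of those blocks is therefore at most
$$Cr_0^{-2d-2}(1+Tr_0^{4M}). \tag{15}$$

We claim that $|D|\ge r_0^{1-\gamma}$ somewhere in each quiet block. If not, (9) applies to every follower throughout the block, and $|z|\le R:=C_2r_0^{-\gamma}$ for a constant $C_2$. After an initial time $O(\log(1/r_0))$, the second line of (9) gives $\rho_j=O(r^2R^2)$. Thus (11) holds. Its error term is $O(r_0R^{d+1})=O(R^{-8})$, which is below $R^{-7}$ for small $\delta$. In the changed time, the rest of the block lasts at least $c/r_0>13R$. Since $p\notin U$, this contradicts Lemma 4(ii).

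By (8), a quiet block therefore contains a unit interval on which $|D|\ge cr_0^{1-\gamma}$. The integral over that block of the main term of (10) is at least
$$cr_0^{d+1+2M-2M\gamma}-Cr_0^{2M-1}\ge r_0^{2M-1},$$
because $2M\gamma=2d+18$. Over any other block, or over the remainder, it is at least $-Cr_0^{2M-1}$. Summing and using (14) and (15),
$$\begin{aligned}
\log\frac{r(\tau_0+T)}{r_0}
&\ge Tr_0^{2M+d-1}-Cr_0^{2M-2d-3}(1+Tr_0^{4M})-C(\eta+Tr_0^{4M})\\
&\ge\tfrac12Tr_0^{2M+d-1}-\tfrac1{10}.
\end{aligned}$$
Thus $r$ reaches $2r_0$ in finite time, before it can reach $r_0/2$. Repeating the argument contradicts $r\le C\delta$. Hence $\Pr(\mathcal S)=0$.

Almost surely, then, $\ell\le1/2$ at arbitrarily late times. In this region $\dot\ell=-\ell+O(\eta+\omega)$, so eventually $|\ell|\le1/8$. On that convex part of the cube, $E$, $g$, and their first derivatives are $O(\eta)$. Since $0\le\sigma'\le2$ for every $\mu$, the map $u\mapsto\sigma(F(u,p))$ sends this region into itself with Lipschitz constant below $1/2$. By (4), $u$ converges to its unique fixed point there. By Lemma 1, the whole empirical distribution converges to the corresponding fixed point of $\beta$. ∎

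### 5.2. Nonconvergence

**LEMMA 7.** *If $\mu\notin\mathcal C$, then with positive probability the empirical distribution fails to converge and eventually remains a fixed positive distance from all equilibria.*

*Proof.* Here constants may depend on the game and on $\mu$. We have $p\in U$ and $p>p_0$. Take $z^*$ and $R^*$ from Lemma 4(i). The function $h$ has a zero $\ell_*=\tanh1+O(\eta)$, near which $h'\le-1/2$.

Choose a very small $r_0>0$. Let $u^\circ$ be a state with $\ell=\ell_*$, $x\in\Gamma$, all $\rho_j=0$, $\theta_0=r_0$, and $z=z^*$. Apply the last part of Lemma 1, with $\tau_0=\log t_0$ large in terms of $r_0$. On the resulting event of positive probability we may take $\omega=e^{-\tau/3}$. At time $\tau_0$,
$$\begin{gathered}
|z|<R^*+1,\qquad |\rho_j|<r^2\ \text{ for all }j,\qquad |\ell-\ell_*|<r^{3M},\\
\tfrac12r_0e^{-(\tau-\tau_0)/(20M)}<r<2r_0.
\end{gathered} \tag{16}$$

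As long as (16) holds, the leader stays in $\mathcal N$, and we have $\omega\le r^{4M+1}$, $D=O(r)$, and $\dot E=O(r^{3M})$. The negative term dominates in (10), since $3M>2M+d-1$. Therefore $-r\le(\log r)^{\displaystyle\cdot}\le0$, and neither bound on $r$ can be reached. Next,
$$\dot\rho_j=-\Lambda\rho_j+O(r^3),\qquad \dot\ell=h(\ell)+O(r^{4M}),$$
so the bounds on $\rho_j$ and $\ell$ cannot be reached. Finally, (11) makes $z$ an $O(r_0)$-solution after a change of time, and Lemma 4(i) gives $|z|\le R^*$. Thus (16) holds forever.

The leader consequently keeps circling in $\mathcal N$, where its drift is bounded away from zero. Hence $\bar a_t$ does not converge, and $|\beta(\bar a_t)-\bar a_t|$ is eventually bounded below. Uniform continuity of $\beta$ gives the assertion about distance. ∎

### 5.3. The Convergence Set

**THEOREM 1.** *For every $\mu_0>0$ there is an integer $n$ with the following property. For every closed set $\mathcal C\subset[0,\infty)$ containing $[0,\mu_0]$, there is an $n$-person game with two strategies per player and positive real payoffs such that, under rule (1) with a common parameter $\mu$:*

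*(i) If $\mu\in\mathcal C$, the empirical distribution and the choice probabilities converge almost surely to a boundedly rational Nash equilibrium.*

*(ii) If $\mu\notin\mathcal C$, with positive probability the empirical distribution fails to converge and eventually stays a fixed positive distance from every such equilibrium.*

*The same statement holds, with a different game, when choice probabilities are proportional to $\exp(\mu U^i_j)$, as in McKelvey and Palfrey (1995).*

*Proof.* For rule (1), combine Lemmas 6 and 7 with the continuity of $\beta$.

For the exponential rule, replace the payoffs $(1\pm\Pi)^L$ by $L(1\pm\Pi)$, and give the $p$ group the constant $\Pi=1/L$. Then $\varphi(z)=\tanh\lambda z$. Again $p=\tanh\mu$, $\lambda\varepsilon_\mu<H$, and $\lambda\varepsilon_\mu\to H$, and Lemma 1 holds with the same proof. The function $\sigma$ is now (2) with $b=0$. All subsequent arguments apply unchanged. ∎

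**THEOREM 2.** *Consider rule (1) with a common parameter $\mu$.*

*(i) A closed subset of $[0,\infty)$ is the convergence set of a finite game with positive payoffs if and only if it contains $[0,\mu_0]$ for some $\mu_0>0$.*

*(ii) There is an $n$ for which no first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed and with the payoffs and $\mu$ as free variables, characterizes convergence in $n$-person games with two strategies per player and positive payoffs.*

*Proof.* Necessity in (i) is Theorem 4 of Chen, Friedman, and Thisse (1997), stated in the Introduction. Sufficiency is Theorem 1.

For (ii), Wilkie (1996) proved that every subset of the line defined by such a formula is a finite union of points and intervals. Substitute the payoffs of the game whose convergence set is $[0,1]\cup\{2,3,4,\dots\}$ to obtain a contradiction. ∎

## 6. CONCLUSION

The interval of convergence found by Chen, Friedman, and Thisse is the only general restriction on a closed convergence set. Beyond it, an increase in rationality can destroy and restore convergence infinitely often, even within a bounded range. Contraction of the reply function in their metric, uniqueness of equilibrium, and linear stability can each be expressed by a formula of the kind in Theorem 2(ii). No finite combination of such conditions can therefore characterize convergence in all finite games with positive payoffs.

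The construction uses many players and exact equalities among payoffs, and the probability of failure it provides may be very small. We do not know whether the same freedom exists with two players or for generic payoffs. Nor have we determined which sets that are not closed can be convergence sets.

## REFERENCES

Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). "Learning in Matrix Games Can Be Arbitrarily Complex," arXiv:2103.03405.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2022). "No-Regret Learning in Games Is Turing Complete," arXiv:2202.11871.

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

Bournez, O., and Pouly, A. (2020). "A Universal Ordinary Differential Equation," *Log. Methods Comput. Sci.* **16**(1).

Brandière, O., and Duflo, M. (1996). "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.* **32**, 395–427.

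Chen, H.-C., Friedman, J. W., and Thisse, J.-F. (1997). "Boundedly Rational Nash Equilibrium: A Probabilistic Choice Approach," *Games Econ. Behav.* **18**, 32–54.

Datta, R. S. (2003). "Universality of Nash Equilibria," *Math. Oper. Res.* **28**, 424–432.

Guckenheimer, J. (1975). "Isochrons and Phaseless Sets," *J. Math. Biol.* **1**, 259–273.

Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

Hommes, C. H., and Ochea, M. I. (2012). "Multiple Equilibria and Limit Cycles in Evolutionary Games with Logit Dynamics," *Games Econ. Behav.* **74**, 434–441.

Korda, M. (2026). "Lyapunov Stability of Polynomial Vector Fields Is Undecidable," arXiv:2609.22058.

Kuramoto, Y. (1984). *Chemical Oscillations, Waves, and Turbulence*. Berlin: Springer.

McKelvey, R. D., and Palfrey, T. R. (1995). "Quantal Response Equilibria for Normal Form Games," *Games Econ. Behav.* **10**, 6–38.

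Pemantle, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Probab.* **18**, 698–712.

Shevchenko, I. O., Liu, J., and Liu, X. (2026). "Global Asymptotic Stability of Homogeneous Polynomial Vector Fields Is Undecidable," arXiv:2610.12434.

Wang, T. (2026). "Sharp Spectral Thresholds for Logit Fixed Points," arXiv:2605.15651.

Wilkie, A. J. (1996). "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," *J. Amer. Math. Soc.* **9**, 1051–1094.
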